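# Estimating the Test Loss of Fixed-Width Networks from the Disparity Between Batches in One SGD Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the random order of the mini-batches can replace a validation set. Our estimator compares consecutive batches of one run of plain SGD, in which every sample is used in every epoch. It infers how much of each prediction is memorized, removes that part, and so recovers the leave-one-out predictions and the test loss. It needs no held-out data, second run, injected noise or second derivatives.

The guarantee covers smooth networks of fixed width and depth, trained for a fixed number of epochs with samples assigned to batches independently. The inputs have dimension $O(n)$ and concentrated quadratic forms, and the labels are arbitrary. Up to logarithms and a power of an observable eigenvalue $\lambda$, the error is $n^{-1/2}$ when the number of batches per epoch is bounded, and $b^{-1/4}+n^{-1/8}$ for every batch size $b\ge\log^2n$. We bound $\lambda$ from below for high-dimensional logistic regression, and for networks under a non-degeneracy condition. We also show that no rule that only reads losses and derivatives at the iterates can stop well on all smooth convex problems.

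## 1 Introduction

Early stopping requires an estimate of the test loss during training. The usual estimate comes from a validation set, which must be reserved in advance and is then lost to training. Cross-validation avoids this loss at the price of several runs. Forouzesh and Thiran [1] asked whether the training batches themselves can supply the signal.

They consider two mini-batches that compete for one SGD step. Their *generalization penalty* is the loss that one batch forgoes when the other is chosen. They bound it in terms of *gradient disparity*, the distance between the two batch gradients, and find in experiments that this distance is a useful stopping signal. Their bound concerns a single step. It also assumes that the model updated on one batch is independent of the other batch, which generally fails after the first epoch. This leaves the main question open: once every sample has been trained on, can comparisons between batches still determine the test loss?

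We show that they can, in the high-dimensional regime where each sample has an effect of order one on its own prediction. The key is to follow the penalty beyond one step. A sample that belongs to one of two consecutive batches was placed in the first or the second by a fair coin. Any systematic difference between the two batches, measured at any later time, is therefore caused by that coin. The sample is used in either case, but with slightly different gradients. This difference identifies how strongly the model remembers a gradient from that step. Subtracting what it remembers turns the training set into a validation set.

Theorem 1 bounds the error of the resulting estimate for smooth networks of fixed size, a fixed number of epochs and inputs with concentrated quadratic forms. The bound involves the smallest eigenvalue $\lambda$ of some small Gram matrices that are computed during training. Theorem 2 gives conditions under which $\lambda$ is not small, and its proof shows that gradient disparity is what keeps $\lambda$ away from zero. Proposition 3 shows that the original criterion, and others of its kind, cannot have an assumption-free guarantee.

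## 2 Related Work

Several overfitting signals are built from training gradients, including the evidence-based criterion [2], stiffness [3] and gradient disparity [1]. Gradient variance also appears in generalization bounds for noisy algorithms [4]. These quantities are proxies or upper bounds, rather than consistent estimates of the test loss.

Leave-one-out cross-validation is consistent along the gradient descent path for least squares [5]. It can be approximated with Hessians when these are well conditioned [6].

The closest results correct the training predictions by a linear combination of past gradients. Bellec and Tan [7] introduced such a correction for least squares. Tan and Bellec [8] extended it to SGD for convex robust regression with Gaussian inputs and batches of size proportional to $n$. Their constant grows like $T^T$ in the number $T$ of steps. Han and Xu [9] treat more general losses. Han and Imaizumi [10] treat full-batch training of fixed-width deep networks, with independent input coordinates and single-index labels. In all these works the coefficients of the correction are computed by differentiating the training dynamics. Lovig [11] instead modifies the algorithm so that its training error tracks the test error.

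The form of the correction, our Eq. (2), is the memory term of dynamical mean-field theory [12, 13, 14]. We derive it by the usual leave-one-out method.

Randomness in training has been used to measure memorization [15] and to audit privacy in one run [16]. Both approaches use control samples that are left out of training. Our backward recursion is an instance of Robins's g-estimation [17], and each of its steps is a modified-outcome regression in the sense of [18].

**Summary of comparison to related work.** The new idea is to *measure* the memory term from the batch order, without untreated controls, instead of computing it from derivatives. Compared with [8], we allow non-convex multi-layer models, non-Gaussian inputs, arbitrary labels and up to $n/\mathrm{polylog}(n)$ steps. Compared with [10], we allow dependent input coordinates, arbitrary labels and small batches. In exchange, we need random batches, and our bound depends on $\lambda$.

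## 3 Generalization Penalty with Memory

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\in\mathbb R^d$ and $\Sigma=\mathbb E\,xx^\top$. The parameter is $\theta=(W,a)$, where $W\in\mathbb R^{d\times q}$ is the first layer and $a\in\mathbb R^r$ collects all other weights. The loss has the form $\ell(W^\top x,a,y)$, and the test loss is
$$L(\theta)=\mathbb E\,\ell(W^\top x,a,y).$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Fix a constant $\kappa$ and assume the following.

**(A1)** The derivatives of $\ell(h,a,y)$ in $(h,a)$ of orders 1, 2 and 3 are bounded by $\kappa$, and $|\ell(0,0,y)|\le\kappa$.

**(A2)** We have $d\le\kappa n$ and $\|\Sigma\|\le\kappa$, and every matrix $M\ne0$ satisfies
$$\mathbb E\exp\left(\frac{|x^\top Mx-\operatorname{tr}(\Sigma M)|}{\kappa|M|}\right)\le2 .$$

No convexity is assumed. Condition (A1) covers networks of fixed size with tanh activations and the cross-entropy loss, on the event that $a$ stays in a fixed ball. To see this, truncate $a$ smoothly outside a larger ball, which changes neither the run nor our estimator on that event.

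Condition (A2) holds for $x=\mu_y+A\zeta$, where $\|A\|$ and $|\mu_y|$ are bounded and $\zeta$ has independent standardized sub-Gaussian coordinates [20]. It also holds for Lipschitz functions of Gaussian vectors with bounded mean [21]. It places no restriction on the conditional law of $y$ given $x$, so any label noise is allowed.

Training lasts $E$ epochs of $K$ steps each, where $K\ge2$ is even. In epoch $e$, sample $i$ is assigned to a uniformly random step $u_{i,e}$ of that epoch. All assignments are independent of each other and of the data. This is the balls-and-bins form of reshuffling [19]. The batch $S_s$ of step $s$ has mean size $b=n/K$, and
$$\theta_{s+1}=\theta_s-\frac\eta n\sum_{i\in S_s}\nabla_\theta\ell(W_s^\top x_i,a_s,y_i),\qquad 0\le s<KE. \tag{1}$$
The learning rate applied to a mean batch gradient is thus about $\eta/K$. We assume that $\theta_0$ is deterministic and that $q,r,E,\eta,|\theta_0|\le\kappa$. Constants $c,C>0$ may change from line to line. They depend only on $\kappa$, and in the appendix also on the exponent of the failure probability.

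Let $g_i(\theta)=\nabla_h\ell(W^\top x_i,a,y_i)\in\mathbb R^q$, and put $h_{i,s}=W_s^\top x_i$ and $g_{i,s}=g_i(\theta_s)$. Let $\theta^{(i)}$ be the run with the terms of sample $i$ deleted from Eq. (1). Its first-layer output on sample $i$ is
$$c_{i,t}=(W_t^{(i)})^\top x_i .$$
This is the leave-one-out prediction, which behaves like a prediction on test data.

Lemma 3 in the appendix provides $q\times q$ matrices $R(t,s)$, common to all samples, such that
$$h_{i,t}=c_{i,t}-\sum_{s<t:\ i\in S_s}R(t,s)\,g_{i,s}+\tilde O(n^{-1/2}). \tag{2}$$
The term $R(t,s)g_{i,s}$ is what remains at time $t$ of the sample's own update at step $s$. It is a lagged version of the generalization penalty. The matrices $R(t,s)$ depend on $\Sigma$ and on all the Hessians along the run, and we will estimate them without either.

## 4 Regressing Out the Disparity

Split each epoch into pairs of steps $(s,s+1)$ with $s$ even. Fix an epoch, and let $(s,s+1)$ be the pair that contains sample $i$. Define
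$$\varepsilon_i=\begin{cases}+1,&i\in S_s,\\-1,&i\in S_{s+1},\end{cases}\qquad g_i^0=g_i(\theta_s),\qquad g_i^1=g_i(\tilde\theta_i),$$
where $\tilde\theta_i$ is $\theta_{s+1}$ with the term of sample $i$, if present, removed from the last update.

The sample contributes $g_i^0$ if $\varepsilon_i=1$ and $g_i^1$ if $\varepsilon_i=-1$. Neither vector depends on $\varepsilon_i$. Both can be computed from the first-layer outputs at $\theta_s$ and $\theta_{s+1}$, the weights $a_s$ and $a_{s+1}$, the label $y_i$ and the norm $|x_i|$.

Divide the $K/2$ pairs of each epoch into $m$ groups of consecutive pairs, with numbers of pairs that differ by at most one. We identify a group $I$ with the set of samples that it contains.

**The estimator.** At the end of epoch $\tau$, put $t=\tau K$. For $e=\tau,\tau-1,\dots,1$, do the following.

1. Remove the memory of the later epochs:
$$Y_i=h_{i,t}+\sum_{e'=e+1}^{\tau}\hat R(u_{i,e'})\,g_{i,u_{i,e'}}.$$
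2. In each group $I$ of epoch $e$, solve the least-squares problem
$$(\hat A,\hat B)\in\arg\min_{A,B\in\mathbb R^{q\times q}}\ \sum_{i\in I}\big|2\varepsilon_iY_i+Ag_i^0-Bg_i^1\big|^2 .$$
3. Set $\hat R(s)=\hat A$ and $\hat R(s+1)=\hat B$ for every pair $(s,s+1)$ of that group.

Finally, output
$$\hat c_{i,t}=h_{i,t}+\sum_{e=1}^{\tau}\hat R(u_{i,e})\,g_{i,u_{i,e}},\qquad \hat L_\tau=\frac1n\sum_{i=1}^n\ell(\hat c_{i,t},a_t,y_i).$$

The regression depends on $Y$ only through the sums $\sum_i\varepsilon_iY_i(g_i^0)^\top$ and $\sum_i\varepsilon_iY_i(g_i^1)^\top$. These are disparities between the first and the second batches of the pairs.

The conditioning of the regression is measured by
$$Z_i=\begin{pmatrix}g_i^0\\ \sqrt K\,(g_i^0-g_i^1)\end{pmatrix},\qquad \Gamma_I=\frac1{|I|}\sum_{i\in I}Z_iZ_i^\top .$$
Let $\lambda$ be the minimum of $1$ and the smallest eigenvalue of all the $\Gamma_I$, over all groups and epochs. This number is observable. Put $\Delta_m=0$ if $m=K/2$, and $\Delta_m=m^{-1}+K^{-1/2}$ otherwise.

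**Theorem 1.** *In the setting of Section 3, assume (A1), (A2), $n\ge C$ and $b\ge\log^2n$. Let $1\le m\le K/2$ and $\delta\in(0,1)$ satisfy $m^2\le\delta b$. With probability at least $1-\delta$, for all $\tau\le E$ and $t=\tau K$,*
$$\big|\hat L_\tau-L(\theta_t)\big|+\Big(\frac1n\sum_i|\hat c_{i,t}-c_{i,t}|^2\Big)^{1/2}\le\frac{C(\log n)^C}{\lambda^E}\left(\frac m{\sqrt{\delta b}}+\Delta_m\right). \tag{3}$$

The target is the test loss of the model that was actually trained, on all $n$ samples.

For fixed $\delta$, two choices of $m$ are useful. With $m=K/2$, the last factor in Eq. (3) is $O(K^{3/2}/\sqrt n)$. This is $O(n^{-1/2})$ for bounded $K$, and $O(n^{-1/8})$ for $K\le n^{1/4}$. For $K>n^{1/4}$, the choice $m=\lfloor b^{1/4}\rfloor$ gives $O(b^{-1/4}+n^{-1/8})$.

## 5 Early Stopping Criterion

The estimate $\hat L_\tau$ is available as soon as epoch $\tau$ ends. On the event of Theorem 1, the epoch $\hat\tau$ that minimizes it satisfies
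$$L(\theta_{\hat\tau K})\le\min_{\tau\le E}L(\theta_{\tau K})+2\epsilon,$$
where $\epsilon$ is the right-hand side of Eq. (3). A patience rule applied to $\hat L$ also makes the same decisions as one applied to the true test loss, provided that the losses it compares differ by more than $2\epsilon$.

It remains to bound $\lambda$. The step on $S_s$ moves the output of sample $i$ by
$$\tilde W_i^\top x_i-h_{i,s}=-\frac\eta{2n}\sum_{j\in(S_s\cup S_{s+1})\setminus\{i\}}(1+\varepsilon_j)\,(x_i^\top x_j)\,g_j^0 . \tag{4}$$
The part that contains $\varepsilon_j$ is the difference of the two batch gradients, applied to $x_i$. Gradient disparity is therefore the source of the fresh randomness that separates $g_i^1$ from $g_i^0$.

**Theorem 2.** *In the setting of Section 3, assume (A1), (A2), $n\ge C$, $\eta\ge1/\kappa$ and $\operatorname{tr}\Sigma^2\ge n/\kappa$. Each of the following statements holds with probability at least $1-1/n$, for any $m$.*

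*(a) For logistic regression, where $q=1$, $r=0$, $y=\pm1$ and $\ell=\log(1+e^{-yh})$, with $b\ge n^{1/\kappa}$, we have $\lambda\ge\exp(-C\sqrt{\log n})$.*

*(b) For a general model with $\min(b,K)\ge(\log n)^C$, we have $\lambda\ge(\log n)^{-C}$ whenever every pair satisfies*
$$\frac1{|S_s|}\sum_{j\in S_s}g_j^0(g_j^0)^\top\succeq\frac{\mathrm{Id}}\kappa,\qquad\frac1{|S_{s+1}|}\sum_{i\in S_{s+1}}H_i^2\succeq\frac{\mathrm{Id}}\kappa,$$
*where $H_i=\nabla_h^2\ell(h_{i,s},a_s,y_i)$.*

The condition in (b) says that no direction in the space of the $q$ hidden units is inactive. In case (a), no condition on the run remains. The selected epoch is then asymptotically optimal for every batch size $b\ge n^{1/\kappa}$, and its regret is $n^{-1/2+o(1)}$ when $K$ is bounded.

Our estimator evaluates the loss at corrected predictions, away from the trajectory. The criteria of [1, 2, 3] do not. Call a stopping rule *local* if it depends only on the batches, the iterates, its own randomness, and the values and derivatives of the per-sample training losses at the iterates. Derivatives of any order are allowed, and the rule may choose an epoch after seeing the whole run.

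**Proposition 3.** *For $n\ge4$, any $K$ and $E\ge3$, there are a convex loss with Lipschitz gradient and two data distributions with the following property. Under one of the two distributions, with probability at least $1/2$, the epoch chosen by any given local rule has test loss at least $1-3/n$ above that of the best epoch.*

This example lies outside (A1) and (A2). It rules out an assumption-free guarantee for local rules, but does not show that they fail within our model class.

## 6 Discussion and Final Remarks

We have shown that comparisons between training batches can estimate the test loss itself, even after every sample has been used. The result has the following limits.

**Architecture and horizon.** The width, depth and number of epochs are fixed, and the constants can grow quickly with them. The proof does not cover ReLU activations or adaptive optimizers.

**Identification.** For networks, we do not prove that $\lambda$ stays large along every run. The user can compute it, and Theorem 2(b) gives a sufficient condition.

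**Batch size.** With a bounded number of batches and $\lambda$ not small, the rate is that of a validation set of size proportional to $n$, up to logarithms. With small batches, our bound is weaker, and a small validation set would match it. The benefit in that case is that nothing has to be reserved before training.

**Label noise.** The test point has the same distribution as the training points. With noisy labels, $\hat L_\tau$ therefore estimates the noisy test loss. The outputs $\hat c_{i,t}$ are still free of the memorized part, to the accuracy of Eq. (3).

We have not tested the method experimentally.

## A Organization of the Appendix

Appendix B collects notation and standard tools. Appendices C, D and E prove Theorem 1, Theorem 2 and Proposition 3, respectively.

## B Notation and Additional Theorems

An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $n^{-D}$ for large $n$. Constants in its definition may depend on $D$. We write $V\prec V'$, or $V=O_\prec(V')$, if $|V|\le C(\log n)^CV'$ w.o.p. Such bounds hold simultaneously over polynomially many indices.

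Every quantity whose expectation we take is bounded by a polynomial in $n$ and $\max_i|x_i|$. Exceptional events therefore contribute negligibly to these expectations.

Define the linear map $J_i\theta=(W^\top x_i,a)$, and let $G_i(\theta)$ be the gradient of $\ell(\cdot,\cdot,y_i)$ at $J_i\theta$. Then
$$\nabla_\theta\ell=J_i^\top G_i(\theta),\qquad J_iJ_j^\top=\operatorname{diag}\big((x_i^\top x_j)\mathrm{Id}_q,\ \mathrm{Id}_r\big).$$
A *visit* is a pair $v=(i,s)$ with $i\in S_s$. We write $J_v=J_i$ and $s_v=s$. Let $X_A$ be the matrix with rows $x_i$, $i\in A$, and let $X$ contain all the rows.

Taking $M=ww^\top$ in (A2) shows that $w^\top x$ is $C$-sub-Gaussian for every unit vector $w$. We use two published results.

**Norm bound** [22, Theorem 5.39 and Remark 5.40]. If $V$ is fixed and has $k$ orthonormal columns, then, with probability at least $1-2e^{-w^2}$,
$$\|X_AV\|\le C\big(\sqrt{|A|}+\sqrt k+w\big).$$

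**Small-ball bound** [20, Corollary 2.4]. For a fixed matrix $M$, a fixed vector $p$ and independent uniform signs $\varepsilon$,
$$\mathbb P\big(|M\varepsilon-p|<|M|/2\big)\le2\exp\big(-c|M|^2/\|M\|^2\big). \tag{5}$$

Since $b\ge\log^2n$, the following hold w.o.p.:

- every batch has size in $[b/2,2b]$;
- $\|X\|\le C\sqrt n$, and $x_i^\top x_j\prec\sqrt n$ for $i\ne j$;
- for the sets $A,B$ of samples in any two disjoint intervals of steps of one epoch,
$$\|X_AX_B^\top\|\le C\sqrt{n(|A|+|B|)}. \tag{6}$$

For Eq. (6), condition on the assignments and on $X_B$, and apply the norm bound to a basis of the row space of $X_B$.

The next lemma is the discrete Skorokhod inequality. For a function $F$ of signs, put $D_iF=(F|_{\varepsilon_i=1}-F|_{\varepsilon_i=-1})/2$.

**Lemma 1.** *For vector-valued functions $F_i$ of independent uniform signs,*
$$\mathbb E\Big|\sum_{i\in I}(\varepsilon_iF_i-D_iF_i)\Big|^2\le\sum_{i\in I}\mathbb E|F_i|^2+\sum_{i\ne j\in I}\mathbb E|D_jF_i|^2 .$$

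*Proof.* Let $A_i$ be the average of $F_i$ over $\varepsilon_i$. Then $\varepsilon_iF_i-D_iF_i=\varepsilon_iA_i$. For $i\ne j$,
$$\mathbb E\,\varepsilon_i\varepsilon_j\langle A_i,A_j\rangle=\mathbb E\langle D_jA_i,D_iA_j\rangle .$$
Expand the square, and apply the Cauchy–Schwarz and Jensen inequalities. ∎

## C Proof of Theorem 1

### C.1 Stability

The following lemma gives constants that do not depend on the number of steps.

**Lemma 2.** *W.o.p., the following holds simultaneously for all starting times $s_0$, all vectors $f_v$ and all matrices $\mathcal H_v$ whose norms are at most the Hessian bound implied by (A1). If*
$$\xi_{s+1}=\xi_s-\frac\eta n\sum_{v:\,s_v=s}J_v^\top(\mathcal H_vJ_v\xi_s+f_v)\qquad(s\ge s_0),$$
*then, with sums over the visits at steps $s\ge s_0$,*
$$\max_{s\ge s_0}|\xi_s|^2+\frac1n\sum_v|J_v\xi_{s_v}|^2\le C\Big(|\xi_{s_0}|^2+\frac1n\sum_v|f_v|^2\Big).$$

*Proof.* Consider an interval of $k$ steps within one epoch. Let $T$ be the block matrix, indexed by its visits, with entries
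$$T_{vv'}=n^{-1}J_vJ_{v'}^\top\,\mathbf 1\{s_v>s_{v'}\}.$$
Decompose this triangular pattern dyadically. Level $l$ consists of blocks between adjacent intervals of at most $2^l$ steps, and these blocks occupy disjoint rows and disjoint columns. By Eq. (6), level $l$ has norm at most $C\sqrt{2^l/K}$. Summing over levels gives $\|T\|\le C\sqrt{k/K}$. If $k=1$, then $T=0$.

We can thus split the run into at most $C$ intervals on each of which $\eta\|T\|\max_v\|\mathcal H_v\|\le1/2$. On one such interval, stack the $J_v$ into a matrix $J$, so that $\|J\|\le C\sqrt n$. The vector $p=(J_v\xi_{s_v})_v$ satisfies
$$p=J\xi_{\rm start}-\eta T(\mathcal Hp+f).$$
Hence $|p|\le C(\sqrt n\,|\xi_{\rm start}|+|f|)$. Throughout the interval,
$$|\xi_s|\le|\xi_{\rm start}|+Cn^{-1/2}(|p|+|f|).$$
Iterating over the intervals proves the claim. ∎

The difference of two runs satisfies such a recursion, with $\mathcal H_v$ the average Hessian on the segment between them. A deleted sample contributes only $E$ bounded terms $f_v$. Consequently, w.o.p.,
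$$|\theta_s|\le C,\qquad|\theta_s-\theta_s^{(i)}|\le\frac C{\sqrt n},\qquad\sum_v|J_v(\theta_{s_v}-\theta_{s_v}^{(i)})|^2\le C. \tag{7}$$
The same bounds hold if another sample has already been deleted.

Since $x_i$ is independent of $\theta^{(i)}$, and $|h_{i,s}-c_{i,s}|\le C$ by Eq. (7), we also have w.o.p.
$$|h_{i,s}|\le C\sqrt{\log n}. \tag{8}$$

### C.2 The memory term

Let $\Phi(t,s)$ be the derivative of $\theta_t$ with respect to $\theta_{s+1}$ along the run. Let $\Phi_{kl}$ be its $d\times d$ block between columns $k$ and $l$ of $W$. Define
$$R(t,s)_{kl}=\frac\eta n\operatorname{tr}\big(\Sigma\,\Phi_{kl}(t,s)\big).$$
Define $\Phi^{(i)}$ and $R^{(i)}$ in the same way for the run without sample $i$. By Lemma 2, $\|\Phi\|,\|\Phi^{(i)}\|\le C$ w.o.p.

**Lemma 3.** *W.o.p., $|R(t,s)|\le C$ and $|R(t,s)-R(t,s')|\le C|s-s'|/K$. Moreover, $R-R^{(i)}\prec n^{-1/2}$, and*
$$h_{i,t}=c_{i,t}-\sum_{s<t:\ i\in S_s}R^{(i)}(t,s)\,g_{i,s}+O_\prec(n^{-1/2}). \tag{9}$$
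*In particular, Eq. (2) holds.*

*Proof.* The first bound follows from $d\le\kappa n$. For $s<s'$, the matrix $\Phi(t,s)-\Phi(t,s')$ has norm at most $C$ and rank at most $Cb(s'-s)$. This gives the second bound.

Let $\mathcal H_v$ and $\mathcal H_v^{(i)}$ be the Hessians of $\ell$ at visit $v$ in the two runs, with $\mathcal H_v^{(i)}=0$ at the visits of $i$. By (A1), Eq. (7) and the Cauchy–Schwarz inequality,
$$\sum_v\|\mathcal H_v-\mathcal H_v^{(i)}\|\le C\sqrt n .$$
Telescope the products that define $\Phi$ and $\Phi^{(i)}$, and use $\|J_v\|^2\le Cn$. It follows that $\Phi-\Phi^{(i)}$ has nuclear norm at most $C\sqrt n$. This gives the third bound.

To prove Eq. (9), put $\xi=\theta-\theta^{(i)}$ and introduce its linear approximation
$$\xi'_t=-\frac\eta n\sum_{s<t:\ i\in S_s}\Phi^{(i)}(t,s)J_i^\top G_i(\theta_s).$$
For $j\ne i$, the matrix $J_j\Phi^{(i)}(t,s)$ is independent of $x_i$ and has norm at most $C\sqrt n$ w.o.p. Hence $\|J_j\Phi^{(i)}(t,s)J_i^\top\|\prec\sqrt n$. Since $G_i$ is bounded, $J_j\xi_t'\prec n^{-1/2}$.

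Let $\bar{\mathcal H}_v$ be the average Hessian between the two runs, set to zero at the visits of $i$. The remainder $\xi-\xi'$ starts at zero and satisfies the recursion of Lemma 2, with matrices $\bar{\mathcal H}_v$ and
$$f_v=(\bar{\mathcal H}_v-\mathcal H_v^{(i)})J_v\xi'_{s_v}.$$
By (A1), $f_v\prec n^{-1/2}|J_v\xi_{s_v}|$. Eq. (7) then gives $\sum_v|f_v|^2\prec1/n$. Therefore $\xi-\xi'\prec1/n$, and $J_i(\xi-\xi')\prec n^{-1/2}$.

It remains to evaluate the first $q$ coordinates of $J_i\xi'_t$. The last $r$ coordinates of $G_i$ contribute $O(n^{-1/2})$. For the others, (A2) and $|\Phi_{kl}^{(i)}|\le C\sqrt n$ give
$$\frac\eta n\,x_i^\top\Phi^{(i)}_{kl}(t,s)\,x_i=R^{(i)}(t,s)_{kl}+O_\prec(n^{-1/2}).$$
This proves Eq. (9). ∎

### C.3 Moving one sample between two batches

Fix an epoch. Given the pair that contains each sample, the signs $\varepsilon_i$ are independent and uniform. A superscript $[j]$ denotes a quantity after $\varepsilon_j$ is flipped, with all other assignments fixed. The flipped run has the same law as the original, so all the bounds above apply to it.

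**Lemma 4.** *Let $(s,s+1)$ be the pair of sample $j$, and put $\xi=\theta^{[j]}-\theta$. Then:*

*(i) $J_j(\tilde\theta_j-\theta_s)\prec K^{-1/2}$, and hence $Z_j\prec1$;*

*(ii) $\max_{u\ge s+2}|\xi_u|\prec(nK)^{-1/2}$, and $\sum_{v:\,s_v\ge s+2}|J_v\xi_{s_v}|^2\prec1/K$;*

*(iii) $\sum_i|Z_i^{[j]}-Z_i|^2\prec1$.*

*Proof.* (i) We have
$$J_j(\tilde\theta_j-\theta_s)=-\frac\eta n\sum_{l\in S_s\setminus\{j\}}J_jJ_l^\top G_l(\theta_s).$$
The last $r$ coordinates are $O(1/K)$. In the first $q$ coordinates, replace $g_l(\theta_s)$ by $g_l(\theta_s^{(j)})$. By Eq. (7) and the Cauchy–Schwarz inequality, this costs $O_\prec(\sqrt{nb}/n)$. The matrix $\sum_lx_l\,g_l(\theta_s^{(j)})^\top$ is independent of $x_j$ and has norm at most $C\sqrt{nb}$. The remaining term is therefore also $O_\prec(\sqrt{nb}/n)=O_\prec(K^{-1/2})$.

(ii) The two runs agree up to $\theta_s$. They then differ in two ways.

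First, sample $j$ contributes $G_j(\theta_s)$ in one run and $G_j(\tilde\theta_j)$ in the other. By (i), this changes $\theta_{s+2}$ by $O_\prec((nK)^{-1/2})$.

Second, the gradient of each $l\in S_{s+1}\setminus\{j\}$ changes by at most $C\|J_lJ_j^\top\|/n\prec n^{-1/2}$. Together, these terms change $\theta_{s+2}$ by $O_\prec(n^{-1/2}\sqrt{b/n})=O_\prec((nK)^{-1/2})$.

Now apply Lemma 2 from time $s+2$.

(iii) The vector $Z_i$ does not change if $i=j$ or if $i$ belongs to an earlier pair. If $i\ne j$ belongs to the same pair, only $g_i^1$ changes, by $O_\prec(n^{-1/2})$. These samples contribute $O_\prec(Kb/n)=O_\prec(1)$.

If $i$ belongs to a later pair $(s',s'+1)$, then
$$|Z_i^{[j]}-Z_i|\le C\sqrt K\big(|J_i\xi_{s'}|+|J_i\xi_{s'+1}|\big).$$
One of the two terms is evaluated at the visit of $i$. To control the other, note that Eq. (1) and $\|X\|^2\le Cn$ give
$$\sum_i|J_i(\xi_{s'+1}-\xi_{s'})|^2\le C\sum_{l\in S_{s'}}|J_l\xi_{s'}|^2 .$$
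Sum over the later pairs and apply (ii). ∎

### C.4 The regressions recover the memory term

Fix $t=\tau K$ and abbreviate $R(s)=R(t,s)$. We may assume $\lambda>0$. Define
$$\mathrm{err}_e^2=\frac1K\sum_{s\text{ in epoch }e}|\hat R(s)-R(s)|^2,\qquad \mathrm{err}_{>e}=\sum_{e'=e+1}^\tau\mathrm{err}_{e'} .$$
We bound $\mathrm{err}_e$ in terms of $\mathrm{err}_{>e}$.

**Step 1: fluctuations.** In each later epoch, divide the steps into $2m$ classes according to their group and parity. The matrix $\hat R$ is constant on each class.

Let $U_i$ be the vector whose first block is $h_{i,t}$. It has one further block for each class of each later epoch. That block equals the gradient $g_{i,u}$ if sample $i$ visits the class at step $u$, and equals zero otherwise. Then $Y_i=\Lambda U_i$, where $\Lambda$ lists the identity and the class values of $\hat R$. Lemma 3 gives
$$\|\Lambda\|\le C\sqrt m\,(1+\mathrm{err}_{>e}). \tag{10}$$

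Each $U_i$ has at most $E$ non-zero blocks, so $U_i\prec1$ by Eq. (8). Lemma 4(ii) gives $\sum_i|U_i^{[j]}-U_i|^2\prec1$. With Lemma 4(i) and (iii), the matrices $F_i=U_iZ_i^\top$ therefore satisfy
$$F_i\prec1,\qquad\sum_i|D_jF_i|^2\prec1\quad\text{for every }j.$$

Since $Z_i$ does not depend on $\varepsilon_i$, we have $D_iF_i=(D_iU_i)Z_i^\top$. For a group $I$ of epoch $e$, put
$$N_I=\frac1{|I|}\sum_{i\in I}(\varepsilon_iU_i-D_iU_i)Z_i^\top .$$
W.o.p., $|I|$ is of order $n/m$. Apply Lemma 1 conditionally on everything except the signs of epoch $e$. It gives
$$\mathbb E\big[|I|^2|N_I|^2\big]\le C(\log n)^C\,n/m .$$
By Markov's inequality, outside an event of probability $\delta/4$ and the exceptional events, all choices of $e\le\tau\le E$ satisfy
$$\Big(\frac1m\sum_I|N_I|^2\Big)^{1/2}\le C(\log n)^C\sqrt{\frac m{\delta n}} . \tag{11}$$
We work on this event from now on.

**Step 2: the effect of a sample's own sign.** Let $(s,s+1)$ be the pair of sample $i$. Apply Eq. (9) to both values of $\varepsilon_i$. The prediction $c_{i,t}$, the matrices $R^{(i)}$ and the gradients from earlier epochs are the same in both cases. Subtract the two equations, and then replace $R^{(i)}$ by $R$. With $\Lambda$ held at its realized value, we obtain
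$$-2\Lambda D_iU_i=R(s)g_i^0-R(s+1)g_i^1-2\sum_{e'>e}(\hat R-R)(u_{i,e'})\,D_ig_{i,u_{i,e'}}+O_\prec(n^{-1/2}).$$
By Lemma 4(ii) and $\|J_i\|\le C\sqrt n$, we have $D_ig_{i,u_{i,e'}}\prec K^{-1/2}$.

Define
$$\Theta_s=\big(\sqrt K\,(R(s)-R(s+1)),\ R(s+1)\big),$$
so that $\Theta_sZ_i=\sqrt K\,(R(s)g_i^0-R(s+1)g_i^1)$. Let $\Theta_I$ be its value at the first pair of the group $I$.

For every pair of $I$, we have $|\Theta_s-\Theta_I|\le C\Delta_m$. This is immediate when each group is a single pair. Otherwise, by Lemma 3, the first block is $O(K^{-1/2})$ and the second varies by $O(1/m)$. It follows that
$$-2\sqrt K\,\Lambda D_iU_i=\Theta_IZ_i+\rho_i,\qquad \rho_i\prec\Delta_m+b^{-1/2}+\sum_{e'>e}\big|(\hat R-R)(u_{i,e'})\big| . \tag{12}$$
Since all batches have size at most $2b$,
$$\Big(\frac1n\sum_i|\rho_i|^2\Big)^{1/2}\prec\Delta_m+b^{-1/2}+\mathrm{err}_{>e} . \tag{13}$$

**Step 3: least squares.** Put $\hat\Theta_I=(\sqrt K(\hat A-\hat B),\hat B)$. After this linear change of variables, the regression in Section 4 is the regression of $-2\sqrt K\,\varepsilon_iY_i$ on $Z_i$. By Eq. (12),
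$$\hat\Theta_I-\Theta_I=\Big(\frac1{|I|}\sum_{i\in I}\rho_iZ_i^\top\Big)\Gamma_I^{-1}-2\sqrt K\,\Lambda N_I\Gamma_I^{-1}.$$
The first term has norm at most $\lambda^{-1/2}\big(|I|^{-1}\sum_{i\in I}|\rho_i|^2\big)^{1/2}$. The second has norm at most $2\lambda^{-1}\sqrt K\,\|\Lambda\|\,|N_I|$.

At every step of the group, $|\hat R-R|\le C(|\hat\Theta_I-\Theta_I|+\Delta_m)$. Take the root mean square over the groups and use Eqs. (10), (11) and (13). This gives
$$\mathrm{err}_e\le\frac{C(\log n)^C}\lambda\left(\Delta_m+\mathrm{err}_{>e}+\frac m{\sqrt{\delta b}}\,(1+\mathrm{err}_{>e})\right).$$
By assumption, $m/\sqrt{\delta b}\le1$. Backward induction over at most $E$ epochs now bounds every $\mathrm{err}_e$ by the right-hand side of Eq. (3).

Finally, Eq. (2) and the boundedness of the gradients give
$$\Big(\frac1n\sum_i|\hat c_{i,t}-c_{i,t}|^2\Big)^{1/2}\prec n^{-1/2}+\sum_e\mathrm{err}_e .$$
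This proves the claim about the predictions.

### C.5 From leave-one-out predictions to the test loss

The last step is the standard stability argument for cross-validation (see [23]). Put
$$V_i=\ell(c_{i,t},a_t^{(i)},y_i)-L(\theta_t^{(i)}).$$
Let $V_{ij}$ be the same quantity for the run with both $i$ and $j$ deleted.

Both $V_i$ and $V_{ij}$ have mean zero given everything except $(x_i,y_i)$. In addition, $V_{ij}$ does not depend on $(x_j,y_j)$. Hence, for $i\ne j$,
$$\mathbb E\,V_iV_j=\mathbb E\,(V_i-V_{ij})(V_j-V_{ji}).$$
The two runs that define $V_i-V_{ij}$ are independent of $x_i$, and they are $C/\sqrt n$ apart by Eq. (7). Thus $V_i-V_{ij}\prec n^{-1/2}$. Also $V_i\prec1$. Therefore
$$\mathbb E\Big(\frac1n\sum_iV_i\Big)^2\le\frac{C(\log n)^C}n .$$
Outside an event of probability $\delta/4$, this average is at most $C(\log n)^C/\sqrt{\delta n}$ in absolute value, for all $\tau$.

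Both $\ell$ and $L$ are Lipschitz. By Eq. (7), replacing $a_t^{(i)}$ by $a_t$ and $L(\theta_t^{(i)})$ by $L(\theta_t)$ costs $O(n^{-1/2})$. Replacing $c_{i,t}$ by $\hat c_{i,t}$ costs at most a constant times the error bounded in Section C.4.

Since $\delta\ge1/b\ge2/n$, the exceptional events have total probability at most $\delta/2$ for large $n$. This proves Theorem 1. ∎

## D Proof of Theorem 2

Each $\Gamma_I$ is a weighted average of the matrices $\Gamma_P$ of its pairs. It suffices to treat one pair $P=S_s\cup S_{s+1}$ and take a union bound.

Let $\mathcal F$ contain the data, the set $P$ and the assignments to all earlier steps. Given $\mathcal F$, the signs in $P$ are independent and uniform, and $\theta_s$ is fixed.

### D.1 Two facts about inner products

Let $O$ be the matrix $X_PX_P^\top$ with its diagonal set to zero. Decompose it dyadically into blocks between disjoint sets of samples. As in the proof of Eq. (6), each of the $O(\log n)$ levels has norm at most $C\sqrt{nb}$ w.o.p. Hence
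$$\|O\|\prec\sqrt{nb}. \tag{14}$$

We also claim that, simultaneously for all $p_i,p'_j\in[-1,1]$,
$$\sum_{i\in S_{s+1},\,j\in S_s}(x_i^\top x_j)^2p_ip'_j=\operatorname{tr}\Sigma^2\sum_{i\in S_{s+1},\,j\in S_s}p_ip'_j+O_\prec(nb^{3/2}). \tag{15}$$

To prove this, condition on the assignments and on the samples of $S_{s+1}$. The matrix $M_p=\sum_ip_ix_ix_i^\top$ satisfies $|M_p|\le Cn\sqrt b$ w.o.p., for all $p$. For fixed sign vectors $p$ and $p'$, (A2) and Bernstein's inequality give
$$\Big|\sum_jp'_j\big(x_j^\top M_px_j-\operatorname{tr}(\Sigma M_p)\big)\Big|\le Cnb^{3/2}$$
with probability at least $1-2e^{-10b}$. There are at most $2^{4b}$ choices of signs, and a bilinear form on a product of cubes attains its extremes at signs.

Finally, (A2) gives $x_i^\top\Sigma x_i=\operatorname{tr}\Sigma^2+O_\prec(\sqrt n)$, and $b^2\sqrt n\le nb^{3/2}$. This proves Eq. (15).

### D.2 Logistic regression

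Put $\tilde h_i=\tilde W_i^\top x_i$ and $\psi_i=\partial_h\ell(\cdot,y_i)$. By Eq. (8) and the definition of $\tilde\theta_i$, all $h_{i,s}$ and $\tilde h_i$ lie w.o.p. in the interval
$$Q=[-C\sqrt{\log n},\,C\sqrt{\log n}].$$
On $Q$, both $|\psi_i|$ and $\psi_i'$ are at least $\nu=\exp(-C\sqrt{\log n})$.

By Eq. (4), the vector $\sqrt K\,\tilde h$ is an $\mathcal F$-measurable vector plus $M\varepsilon$, where
$$M_{ij}=-\frac{\sqrt K\,\eta}{2n}\,O_{ij}\,g_j^0 .$$
Eqs. (14) and (15) give $\|M\|\prec1$ and $|M|^2\ge c\nu^2b$ w.o.p.

For a real number $\sigma$, let $p_i(\sigma)$ be the point of $Q$ at which $\psi_i$ is closest to $\sigma g_i^0$. This point is $\mathcal F$-measurable. By monotonicity,
$$|g_i^1-\sigma g_i^0|\ge\nu\,|\tilde h_i-p_i(\sigma)|.$$
Apply Eq. (5), conditionally on $\mathcal F$, to every $\sigma$ in an $n^{-2}$-net of $[-1/\nu,1/\nu]$. Since $b\ge n^{1/\kappa}$, we get w.o.p.
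$$K\sum_{i\in P}(g_i^1-\sigma g_i^0)^2\ge c\nu^4b$$
throughout that interval. The minimizing $\sigma$ lies in the interval, because $|g_i^1|\le1$ and $|g_i^0|\ge\nu$.

Thus the top-left entry of $\Gamma_P$ is at least $\nu^2$, and its Schur complement is at least $c\nu^4$. By Lemma 4(i), $\|\Gamma_P\|\prec1$. The smallest eigenvalue is at least $\det\Gamma_P/\|\Gamma_P\|$, which proves (a).

### D.3 General networks

By Lemma 4(i) and Taylor's formula,
$$g_i^1-g_i^0=H_i\,(\tilde W_i^\top x_i-h_{i,s})+O_\prec(1/K).$$
Here we also used that $a$ moves by $O(1/K)$ in one step.

Fix $\alpha\in\mathbb R^q$ and a unit vector $\beta\in\mathbb R^q$. By Eq. (4),
$$(\alpha,\beta)^\top Z_i=p_i+(M\varepsilon)_i+O_\prec(K^{-1/2}),\qquad M_{ij}=\frac{\sqrt K\,\eta}{2n}\,O_{ij}\,\beta^\top H_ig_j^0,$$
where $p$ and $M$ are $\mathcal F$-measurable. Eq. (14) gives $\|M\|\prec1$.

The weight $(\beta^\top H_ig_j^0)^2$ is a sum of $q^2$ products of a bounded function of $i$ and a bounded function of $j$. So Eq. (15) applies to it. Under the two conditions in (b),
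$$\sum_{i\in S_{s+1},\,j\in S_s}(\beta^\top H_ig_j^0)^2\ge cb^2 .$$
Hence $|M|^2\ge cb$, provided that $b\ge(\log n)^C$.

Apply Eq. (5) on the $\mathcal F$-measurable event on which these bounds on $|M|$ and $\|M\|$ hold. Take a union bound over an $n^{-3}$-net of $\{|\alpha|\le n,\ |\beta|=1\}$. Since $K\ge(\log n)^C$, the Taylor error is negligible. We obtain
$$(\alpha,\beta)^\top\Gamma_P\,(\alpha,\beta)\ge c$$
throughout this set.

The top-left $q\times q$ block of $\Gamma_P$ is at least $c\,\mathrm{Id}$ by hypothesis, and $\|\Gamma_P\|\prec1$. So for each unit $\beta$, the minimizing $\alpha$ has norm at most $n$. The Schur complement is therefore also at least $c\,\mathrm{Id}$. It follows that $\det\Gamma_P\ge c$, and the smallest eigenvalue is at least $c/\|\Gamma_P\|^{2q-1}$. This proves (b). ∎

## E Proof of Proposition 3

Take $q=r=1$, $d=n^2$, $\eta=1$ and $\theta_0=0$. Let $x$ be $\sqrt n$ times a uniformly random coordinate vector, and let
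$$\ell(h,a,y)=-a-h+2y\,(a-h-2)_+^2 .$$
Under the first distribution $y=0$ always, and under the second $y=1$ always.

As long as the last term is inactive, each visit raises the sample's output by $1$ and raises $a$ by $1/n$. During epoch $e+1$, we then have $a\le e+1$ and $h_i\ge e$ for every training sample. So $a-h_i\le1$, and by induction the last term vanishes in a neighborhood of every iterate, for every training sample. Everything that a local rule observes therefore has the same law under both distributions.

Let $\pi\ge1-1/n$ be the fraction of coordinates that do not occur in the training set. After $e$ epochs, the two test losses are
$$L_0(e)=-e-\frac en,\qquad L_1(e)=-e-\frac en+2\pi\,(e-2)_+^2 .$$
Choosing $e\le2$ costs at least $1$ under the first distribution. Choosing $e\ge3$ costs at least $L_1(e)-L_1(2)\ge1-3/n$ under the second. One of these two choices has probability at least $1/2$. ∎
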